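# TIME-DOMAIN DECOMPOSITION WITH CONVEX VIRTUAL CONTROL PROBLEMS FOR SHOCK-FREE OPTIMAL CONTROL OF QUASILINEAR HYPERBOLIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We carry the non-overlapping time-domain decomposition of Lagnese and Leugering over to optimal boundary control of one-dimensional quasilinear balance laws, such as the subsonic barotropic Euler equations on pipe networks. We assume nonvanishing speeds, a convex entropy for which the boundary conditions are strictly dissipative, and a corner compatibility of the cost. The constrained controls act through an actuator equation and are assumed to produce uniformly Lipschitz states. We keep the transmission conditions but modify the local problems by entropy terms, a virtual flux and source control with an $L^1$-cost, and a proximal term. For suitable weights, these problems are convex and solvable for all $L^2$-data. If the proximal center is updated slowly enough, the iterates approach the solution set of the original optimality system in $L^2$ from every initial guess. Convergence is geometric if one accumulation point satisfies a local error bound. For a sufficiently large control cost, the proximal term can be dropped and the iterates converge geometrically to the global minimizer. We need neither small nonlinearities, nor distributed controls, nor a convex state cost.

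*Key words and phrases.* Time-domain decomposition, Optimal control, Quasilinear hyperbolic systems, Convex entropy, Convergence, A posteriori error estimates.

## 1. Introduction

Time-domain decomposition replaces an optimal control problem on a long horizon by problems on subintervals, which are solved in parallel and exchange data at the break points. In the method of Lagnese and Leugering [11, 12], these data are Robin-type combinations of state and adjoint state, and each local problem is an optimal control problem with a "virtual" control in its initial condition. Krug, Leugering, Martin, Schmidt, and Weninger [9, 10] extended the method to semilinear hyperbolic systems, with gas networks as a main motivation. The convergence proof in [9] compensates the nonlinearity by a distributed control and a distributed tracking term that act on the full state with sufficiently favorable weights. Control constraints are treated there for linear dynamics. Related Schwarz methods in time have been analyzed for linear parabolic problems [6, 16]. For finite-dimensional nonlinear dynamics, there are local results for overlapping decompositions [18] and convergence results for a proximal ADMM [13].

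The underlying models of gas and open-channel flow are, however, quasilinear. For their classical solutions, an adjoint calculus [7] as well as existence and turnpike results [8] are available, but we know of no convergence theorem for a time-domain decomposition of such control problems. There are two obstacles. First, the iteration is controlled in $L^2$, where the quasilinear initial value problem is not well posed. The usual virtual control problems are thus not even defined. Second, the solution map loses a derivative under linearization, so that a stronger norm does not give a smooth problem either.

The goal of this article is to overcome both obstacles for problems whose admissible states are Lipschitz continuous. We never ask the iterates to be regular. Instead, we add a weighted entropy balance to the cost. It vanishes along all Lipschitz solutions, but it supplies as much convexity as a large tracking term. We also allow a virtual control in the flux and the source, and charge its $L^1$-norm. The local problems then become convex, and the virtual control vanishes in the limit. The key point is that the linearization error of the flux is bounded in $L^1$ by the *square* of the $L^2$-norm of the perturbation. Hence the modified cost has quadratic upper and lower bounds in $L^2$, and no derivative is lost.

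Under Assumptions 1 and 2 and with weights chosen as in (P1)–(P4) below, we obtain the following for every partition, every Robin parameter $\beta>0$, every relaxation parameter $\varepsilon\in(0,1)$, and every initial guess.

- With a fixed proximal center, the iteration converges geometrically to the global minimizer of the proximal problem (Theorem 1). For a large control cost, this is the original problem (Corollary 1).
- For any positive control cost and a slowly moving center, the iterates approach the stationary points of the original problem. Under a local error bound, they converge geometrically (Theorem 2).
- The error for the current proximal problem is bounded by the mismatch at the break points (Theorem 3).

Shocks are not covered, and the weights may grow exponentially with the horizon.

Several ingredients are borrowed. Brenier [2] showed that smooth solutions of systems with a convex entropy can be recovered by convex optimization on short time intervals. Vorotnikov [19] used time-dependent weights to obtain long intervals for related equations. Both are close to the relative entropy method [3, 4]. A further virtual control in place of the distributed one is suggested in [9, Remark 9], and virtual controls with exact penalties are used in trajectory optimization [17]. The interface iteration is of Douglas–Rachford type [15], and the slowly moving center follows Zhang and Luo [20]. Our contribution is the exact convex decomposition of the boundary control problem, its two-sided $L^2$-bounds, and the resulting convergence theory.

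Section 2 states the problem and gives examples. Section 3 describes the method. Sections 4 and 5 treat a fixed and a moving center, respectively. Section 6 contains the a posteriori estimate, and Section 7 concludes.

## 2. Problem Statement

Let $Q=(0,T)\times(0,1)$. Boldface denotes pairs of boundary values, as in $\mathbf y(t)=(y(t,0),y(t,1))$. For $y(t,x)\in\mathbb R^d$ and $u(t),v(t)\in\mathbb R^m$, we consider

$$\partial_t y+\partial_x[F(t,x,y)]=f(t,x,y,v)\quad\text{in }Q,\tag{1a}$$
$$g(t,\mathbf y,v)=0,\qquad \dot v=u-\sigma v\quad\text{in }(0,T),\tag{1b}$$
$$y(0,\cdot)=y_{\rm in},\qquad v(0)=v_{\rm in},\tag{1c}$$
$$u\in\mathcal U:=\{u\in L^2(0,T)^m: u(t)\in U\text{ a.e.}\}.\tag{1d}$$

Here $g$ has values in $\mathbb R^d$, $\sigma\ge0$, and $U$ is nonempty, compact, and convex. The variable $v$ is the setting of the actuators. For $\sigma=0$, (1d) bounds its rate of change. With $\nu>0$, we minimize

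$$J=\int_Q L(t,x,y,v)\,dx\,dt+\int_0^T L_b(t,\mathbf y)\,dt+\int_0^1L_T(x,y(T,x))\,dx+\frac\nu2\|u\|^2.\tag{2}$$

Unlabeled norms and inner products are those of $L^2$. Subscripts $t,x,y,v$ denote partial derivatives of the data, whereas $\partial_t,\partial_x$ act on composite functions. We call $h$ *$\kappa$-convex* if $h-\frac\kappa2|\cdot|^2$ is convex.

Fix compact convex sets $\mathcal K\subset\mathbb R^d$ and $\mathcal V\subset\mathbb R^m$. For $\mathbf y=(y^0,y^1)$, put

$$\Phi(t,\mathbf y)=\big(-F(t,0,y^0),\,F(t,1,y^1)\big),\qquad \Sigma(t)=\{(\mathbf y,v)\in\mathcal K^2\times\mathcal V: g(t,\mathbf y,v)=0\}.$$

**Assumption 1.** For arguments near $\overline Q$, $\mathcal K$, and $\mathcal V$, the flux $F$ is $C^3$ and $f,g,L,L_b,L_T$ are $C^{1,1}$. Moreover:

(i) On $\overline Q\times\mathcal K$, we have $A:=F_y=R\Lambda R^{-1}$ with Lipschitz $R,R^{-1}$ and a real, diagonal, invertible $\Lambda$. On $\Sigma(t)$, the restriction of $g_{\mathbf y}$ to the incoming subspace is invertible. This subspace is spanned by the eigenvectors with positive speed at $x=0$ and those with negative speed at $x=1$.

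(ii) There are $C^3$-functions $\eta,q$ of $(t,x,y)$ with $q_y=A^\top\eta_y$ and $\eta_{yy}\ge I$ on $\overline Q\times\mathcal K$.

(iii) Let $\Theta(t,\mathbf y)=q(t,1,y^1)-q(t,0,y^0)$ and $\mathbf e=(\eta_y(t,0,y^0),\eta_y(t,1,y^1))$. There are $\kappa_0,C_0>0$ such that, for all $t$ and all $(\mathbf y,v),(\mathbf y',v')\in\Sigma(t)$,

$$\Theta(t,\mathbf y')-\Theta(t,\mathbf y)-\mathbf e\cdot\big(\Phi(t,\mathbf y')-\Phi(t,\mathbf y)\big)+C_0|v'-v|^2\ge\kappa_0\big(|\mathbf y'-\mathbf y|^2+|v'-v|^2\big).\tag{3}$$

(iv) We have $(L_b)_{\mathbf y}(T,\cdot)=0$, and $(L_T)_y(x,\cdot)=0$ for $x\in\{0,1\}$.

**Assumption 2.** There is $M>0$ such that, for each $u\in\mathcal U$, System (1) has exactly one Lipschitz solution $(y,v)$ with values in $\mathcal K\times\mathcal V$. Its Lipschitz constant is at most $M$, and its values have distance at least $1/M$ from the boundary of $\mathcal K\times\mathcal V$.

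Assumption 2 places us in the shock-free regime studied in the theory of semi-global solutions [14]. The size of $M$ is not restricted. We write $j(u)$ for the cost (2) of this solution and $e=\eta_y(t,x,y(t,x))$ for its entropy variable. The chain rule gives

$$\partial_t[\eta]+\partial_x[q]=r,\qquad r(t,x,y,v):=\eta_t+q_x+\eta_y\cdot(f-F_x).\tag{4}$$

With coefficients evaluated along the state, the adjoint system for $(p,s,\chi)$ reads

$$\partial_tp+A^\top\partial_xp+f_y^\top p=L_y,\qquad p(T,\cdot)=-(L_T)_y,\tag{5a}$$
$$(L_b)_{\mathbf y}+\Phi_{\mathbf y}^\top\mathbf p+g_{\mathbf y}^\top\chi=0,\tag{5b}$$
$$\dot s-\sigma s=\int_0^1(L_v-f_v^\top p)\,dx+g_v^\top\chi,\qquad s(T)=0.\tag{5c}$$

We write $s=s(u)$ and call $u\in\mathcal U$ *stationary* if

$$\langle\nu u-s(u),u'-u\rangle\ge0\quad\text{for all }u'\in\mathcal U.\tag{6}$$

Thus, (1), (5), (6) is the first-order optimality system; see Remark 2.

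Fix a partition $0=T_0<T_1<\dots<T_{K+1}=T$ with $K\ge1$, and let $I_k=(T_k,T_{k+1})$, $Q_k=I_k\times(0,1)$, and $\mathcal H=L^2(0,1)^d\times\mathbb R^m$. On each $I_k$, we also need the linearized system

$$\partial_tz+\partial_x(Az)=f_yz+f_v\vartheta,\qquad g_{\mathbf y}\mathbf z+g_v\vartheta=0,\qquad\dot\vartheta=-\sigma\vartheta.\tag{7}$$

**Lemma 1.** *Under Assumptions 1 and 2, there are $M_1,\Gamma>0$ such that the following holds for all $u\in\mathcal U$.*

*(a) System (5) has a unique Lipschitz solution, and $|(\partial_xp,p)|\le M_1$, $|\chi|\le M_1$.*

*(b) For prescribed jumps $\iota_k\in\mathcal H$ at $T_k$, $k=1,\dots,K$, and zero initial data, the solution of (7) satisfies*

$$\|(z,\vartheta)\|^2+\|\mathbf z\|^2+\sum_{k=0}^K\Big(\|(z,\vartheta)(T_k+)\|^2+\|(z,\vartheta)(T_{k+1}-)\|^2\Big)\le\Gamma^2\sum_{k=1}^K\|\iota_k\|^2.$$

*Moreover, $j$ is continuous on $\mathcal U$, the map $u\mapsto(y,v,s)$ is continuous into the uniform norm, and $s(\mathcal U)$ is relatively compact.*

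*Proof.* We use the following standard fact; cf. [1] for the linear theory. Let $\Lambda$ be diagonal, Lipschitz, and invertible on $\overline Q$, and let $B_1,B_2$ be bounded and measurable. Then

$$\partial_t\zeta+\Lambda\partial_x\zeta=B_1\zeta+\zeta_1,\qquad\zeta^{\rm in}=B_2\zeta^{\rm out}+\zeta_2,\qquad\zeta(0)=\zeta_0\tag{8}$$

has a unique solution along characteristics for data in $L^2$ or in $L^\infty$. It satisfies Green's formula with Lipschitz test functions. Its corresponding norms on $Q$ and on the lines $t=\rm const$ and $x=\rm const$ are bounded by those of the data, with a constant that depends only on $T$ and the bounds for the coefficients. Indeed, the integral equations along characteristics form a contraction on short time intervals. The same holds backward in time with "in" and "out" exchanged.

By Assumption 1(i), the substitution $z=R\zeta$ turns (7) into (8). This proves (b).

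For (a), note that $\ker g_{\mathbf y}$ is a graph $\zeta^{\rm in}=B_2(t)\zeta^{\rm out}$ with Lipschitz $B_2$. Testing (5b) with this kernel gives a condition $\mathsf B\mathbf p=\mathsf b$ that expresses $(R^\top p)^{\rm out}$ through $(R^\top p)^{\rm in}$. Here $\mathsf B,\mathsf b$ are Lipschitz. Testing with the incoming subspace then determines $\chi$. So $R^\top p$ solves a backward system of the form (8), which gives uniqueness.

Write (5a) as $\mathsf M\partial_tp+\partial_xp=\mathsf Np+\mathsf f$, $p(T)=p_T$, where $\mathsf M=A^{-\top}$, $\mathsf N$, $\mathsf f$, and $p_T$ are Lipschitz. We solve for $p'\in L^\infty$ in

$$\partial_t(\mathsf Mp')+\partial_xp'=\mathsf Np'+(\partial_t\mathsf N)p+\partial_t\mathsf f,\qquad\mathsf B\mathbf p'=\dot{\mathsf b}-\dot{\mathsf B}\mathbf p,$$

with $\mathsf Mp'=\mathsf Np_T+\mathsf f-\partial_xp_T$ at $t=T$ and $p:=p_T-\int_t^Tp'$. For $R^\top p'$, this is again a backward system (8), up to Volterra terms that do not affect the contraction argument. Integration over $(t,T)$ recovers (5a). It also recovers the boundary condition, because $\mathbf p_T=0$ and $\mathsf b(T)=0$ by Assumption 1(iv). Hence $\partial_tp$ and, by (5a), $\partial_xp$ are bounded uniformly in $u$. It follows that $\chi$ and $s$ are uniformly bounded and uniformly Lipschitz.

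The last assertions follow from the Arzelà–Ascoli theorem and the uniqueness of state and adjoint state. ∎

Condition (3) does not require physical damping at the boundary, since $\eta$ may depend on $x$.

**Example 1 (Gas networks).** On each pipe, let the density $\varrho_i$ and the velocity $w_i$ satisfy

$$\partial_t\varrho_i+\partial_x\mathfrak m_i=0,\qquad\partial_tw_i+\partial_x\mathfrak h_i=-\theta_iw_i|w_i|,\qquad\mathfrak m_i=\varrho_iw_i,\quad\mathfrak h_i=\tfrac12w_i^2+\mathcal P'(\varrho_i),$$

with a smooth pressure potential $\mathcal P$. For Lipschitz solutions, these are the barotropic Euler equations with friction, in the form used in [5]. Let $\mathcal K$ be any compact convex set of subsonic states, i.e., $\varrho_i>0$ and $w_i^2<\varrho_i\mathcal P''(\varrho_i)$. The speeds $w_i\pm(\varrho_i\mathcal P'')^{1/2}$ do not vanish, and the eigenvectors are smooth. The energy $\eta_1=\sum_i(\frac12\varrho_iw_i^2+\mathcal P(\varrho_i))$ is uniformly convex on $\mathcal K$, and $F=\Omega\nabla\eta_1$ with a constant, symmetric, invertible matrix $\Omega$. Different lengths and cross sections only change constant weights in $\eta_1$ and $\Omega$.

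At each node, let the adjacent pipes share the value of $\mathfrak h$, and prescribe either this value or the net mass flow as a smooth function of $t$ plus a linear function of $v$. We also admit compressors between two pipes that conserve the mass flow and raise $\mathfrak h$ by a component of $v$. All these conditions have the form

$$B\big(\nabla\eta_1(y^0),\nabla\eta_1(y^1)\big)=B'v+b_0(t),$$

where $B$ has rank $d$ and the form $z^1\cdot\Omega z^1-z^0\cdot\Omega z^0$ vanishes on $\ker B$. This form is negative on the images under $\nabla^2\eta_1$ of nonzero incoming vectors, which gives Assumption 1(i).

There are two entropy pairs,

$$\eta_1,\quad q_1=\tfrac12\nabla\eta_1\cdot\Omega\nabla\eta_1,\qquad\text{and}\qquad\eta_2=\tfrac12y\cdot\Omega^{-1}y,\quad q_2=y\cdot\nabla\eta_1-\eta_1.$$

With $z=\nabla\eta_1(y')-\nabla\eta_1(y)$, their relative fluxes $q_i(y')-q_i(y)-\nabla\eta_i(y)\cdot(F(y')-F(y))$ are

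$$\tfrac12z\cdot\Omega z\qquad\text{and}\qquad\eta_1(y)-\eta_1(y')-\nabla\eta_1(y')\cdot(y-y')\ge\kappa|y'-y|^2$$

for some $\kappa>0$. Take $(\eta,q)=(\eta_1,q_1)+\epsilon_0(2x-1)(\eta_2,q_2)$ with $\epsilon_0>0$ so small that $\eta$ is uniformly convex. The first pair contributes at least $-C|v'-v|(|\mathbf y'-\mathbf y|+|v'-v|)$ to (3), and the second at least $\epsilon_0\kappa|\mathbf y'-\mathbf y|^2$. Young's inequality and a rescaling of $(\eta,q)$ give (ii) and (iii).

If $\mathfrak h$ is replaced by $\mathcal P'(\varrho)$ in the node conditions, we obtain the coupling by equal pressures. This adds an error $O(\max|w_i|\,|\mathbf y'-\mathbf y|^2)$, so (i)–(iii) persist for small Mach numbers. The Saint-Venant equations for rectangular channels correspond to a quadratic $\mathcal P$.

**Example 2 (Semilinear systems).** Let $F=\Lambda(t,x)y$ and $y^{\rm in}=\tilde g(t,y^{\rm out},v)$, as in [9]. Take $\eta=\frac12\sum_i\varkappa_i(x)y_i^2$ and $q=\frac12\sum_i\varkappa_i\Lambda_{ii}y_i^2$, where $\varkappa_i$ is affine, equal to one at the inflow end, and large at the outflow end. Then (3) holds whatever the Lipschitz constant of $\tilde g$. Note that our class of controls differs from the one in [9].

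## 3. Time-Domain Decomposition

From now on, Assumptions 1 and 2 are in force. We write $Y=(y,v)$ and $\Psi=(F,f)$. After multiplication by cut-off functions that equal one near $\mathcal K\times\mathcal V$, the functions $\Psi,L,L_T$ are defined and bounded for all $Y$. Let $\ell$ be a common Lipschitz constant of their $Y$-derivatives with respect to $Y$, and let $R_0$ bound $|\Psi|$ and $|\Phi|$.

For $\mu\ge1$ and $\lambda\in\mathbb R$, put

$$E=\eta+\frac\mu2|v|^2,\qquad D=\lambda E-r+(\mu\sigma-C_0)|v|^2,\qquad\omega(t)=\omega_k\exp(-\lambda t)\ \text{ on }I_k,$$

where $\omega_0>\omega_1>\dots>\omega_K>0$. By (4), every state of (1) satisfies

$$\Big[\int_0^1\omega E\,dx\Big]_{T_k+}^{T_{k+1}-}+\int_{Q_k}\omega\,(D-\mu v\cdot u)\,dx\,dt+\int_{I_k}\omega\,(\Theta+C_0|v|^2)\,dt=0.\tag{9}$$

This is the expression that we add to the cost. The downward jumps of $\omega$ will give convexity at the break points. We set

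$$\delta_k=\tfrac12\big(\omega(T_k-)-\omega(T_k+)\big)\quad(1\le k\le K),\qquad\delta=\min_{1\le k\le K}\delta_k>0,$$

as well as $\delta_0=-\omega(0+)$ and $\delta_{K+1}=\omega(T-)$.

Let $C_b$ be a Lipschitz constant of the gradient of $(\mathbf y,v)\mapsto L_b+\mathbf p\cdot\Phi+\chi\cdot g$ on $\mathcal K^2\times\mathcal V$, valid for all $t$ and all adjoint states. We choose the parameters in the following order, with (P1) and (P4) holding along the states and adjoint states of all $u\in\mathcal U$.

- **(P1)** $\rho\ge1+|(\partial_xe,e)|$ a.e. in $Q$.
- **(P2)** $\lambda$ and $\mu$ are such that $D(t,x,\cdot)$ is $(\rho\ell+3)$-convex on $\mathcal K\times\mathcal V$ for all $(t,x)$.
- **(P3)** $\omega\ge\omega_*:=1+\ell+M_1+C_b/\kappa_0$.
- **(P4)** $\rho_b\ge|(\omega\mathbf e-\mathbf p,\ g_v^\top\chi+2C_0\omega v)|$, and $\gamma\ge0$ satisfies $\nu+\gamma\ge1+\mu^2\sup\omega$.

Such a choice is always possible. Indeed, $E$ is 1-convex and $r$ is $C^{1,1}$, so (P2) holds for $\mu=1$ and large $\lambda$. The other conditions only involve the bounds from Assumption 2 and Lemma 1.

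We extend $E$ and $D$ to all $Y$ as follows. If $h$ is $C^1$ and $\kappa$-convex on $\mathcal K\times\mathcal V$, then

$$Y\mapsto\max_{Y'\in\mathcal K\times\mathcal V}\Big\{h(Y')+\nabla h(Y')\cdot(Y-Y')+\frac\kappa2|Y-Y'|^2\Big\}$$

is a $\kappa$-convex extension of at most quadratic growth. We use $\kappa=1$ for $E$ and $\kappa=\rho\ell+3$ for $D$.

A *local trajectory* $Z_k$ consists of $L^2$-functions $y$ and $H=(G,S)$ on $Q_k$, $b$ and $u$ on $I_k$, and $y^\pm$ on $(0,1)$, together with $v\in H^1(I_k)^m$. We require $u(t)\in U$, $\dot v=u-\sigma v$, and

$$\int_0^1\big(\psi(T_{k+1})\cdot y^+-\psi(T_k)\cdot y^-\big)dx+\int_{I_k}\boldsymbol\psi\cdot b\,dt=\int_{Q_k}\big(\partial_t\psi\cdot y+\partial_x\psi\cdot G+\psi\cdot S\big)dx\,dt\tag{10}$$

for all Lipschitz $\psi$ on $\overline{Q_k}$. The end values are $X_k^-=(y^-,v(T_k))$ and $X_k^+=(y^+,v(T_{k+1}))$. For $k=0$, we prescribe $X_0^-=(y_{\rm in},v_{\rm in})$. The local trajectories form a nonempty closed convex set.

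With the *virtual control* $W=(W_1,W_2):=H-\Psi(Y)$, identity (10) is the weak form of

$$\partial_ty+\partial_x[F(t,x,y)+W_1]=f(t,x,y,v)+W_2$$

with outward boundary flux $b$.

For a *proximal center* $c\in\mathcal U$ and $N\in\mathbb R^{2d}$, define

$$\mathcal L_N=L+\frac\nu2|u|^2+\frac\gamma2|u-c|^2+\omega\,(D-\mu v\cdot u)+N\cdot(H-\Psi(Y)).$$

The interior cost density is

$$\mathcal L=\mathcal L_0+\rho\omega|W|+(|H|-R_0)_+^2=\max_{|N|\le\rho\omega}\mathcal L_N+(|H|-R_0)_+^2.\tag{11}$$

With $h_b(t,\mathbf y,v)=L_b+\omega(\Theta+C_0|v|^2)$, the boundary cost density is

$$\mathcal B(t,b,v)=\max_{|\pi|\le\rho_b}\ \min_{(\mathbf y',v')\in\Sigma(t)}\Big\{h_b(t,\mathbf y',v')+\pi\cdot\big(b-\Phi(t,\mathbf y'),\,v-v'\big)\Big\}+(|b|-R_0)_+^2.\tag{12}$$

The first term in (12) is a finite-dimensional convex envelope. It is bounded below, convex and $\rho_b$-Lipschitz in $(b,v)$, and at most $h_b(t,\mathbf y',v')$ at $(\Phi(t,\mathbf y'),v')$ for $(\mathbf y',v')\in\Sigma(t)$. It is lower semicontinuous in $t\in I_k$ because $\Sigma$ has a closed graph. The last terms in (11) and (12) only ensure coercivity.

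The local cost is

$$\mathcal J_k^c(Z_k)=\int_{Q_k}\mathcal L+\int_{I_k}\mathcal B+\delta_k\int_0^1E(T_k,x,X_k^-)\,dx+\delta_{k+1}\int_0^1E(T_{k+1},x,X_k^+)\,dx,$$

to which we add $\int_0^1L_T(x,y^+)\,dx$ for $k=K$. Given transmission data $\phi_k^\pm\in\mathcal H$, the *virtual control problem* on $I_k$ is

$$\min_{Z_k}\ \mathcal J_k^c(Z_k)+\frac1{2\beta}\Big(\|X_k^+-\phi_k^+\|^2+\|X_k^--\phi_k^-\|^2\Big).\tag{13}$$

The first norm is omitted for $k=K$ and the second for $k=0$. The difference $X_k^--\phi_k^-$ is the virtual initial control of [9, 11].

**Lemma 2.** *For $|N|\le\rho\omega$, the function $\mathcal L_N-\frac12|Y|^2-\frac12|u|^2$ is convex in $(Y,H,u)$. For all $\phi_k^\pm\in\mathcal H$, Problem (13) is convex and has a solution. Its components $Y,u,X_k^\pm$ are unique.*

*Proof.* Up to affine terms, the function in question is the sum of

$$\omega\Big(D-\frac{\rho\ell+3}2|Y|^2\Big),\qquad\frac{\rho\omega\ell}2|Y|^2-N\cdot\Psi,\qquad L+\frac\omega2|Y|^2,$$
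$$\frac\omega2\big(|y|^2+|v-\mu u|^2\big),\qquad\frac{\omega-1}2|Y|^2,\qquad\frac{\nu+\gamma-1-\mu^2\omega}2|u|^2.$$

Each of these is convex by (P2)–(P4). By (11), $\mathcal L-\frac12|Y|^2-\frac12|u|^2$ is convex as well. The end terms are $\delta$-convex at the break points, 1-convex at $T$, and constant at $0$. The objective is therefore convex, lower semicontinuous, and coercive on the set of local trajectories. It is strongly convex in the listed components. ∎

**The iteration.** Fix $\beta>0$, $\varepsilon\in(0,1)$, and $\alpha\in[0,1]$. Given $\phi^n=(\phi_{k-1}^{+,n},\phi_k^{-,n})_{k=1}^K$ and $c^n\in\mathcal U$, solve the $K+1$ problems (13) in parallel. Define $P_k^{\pm,n}$ by the Robin conditions

$$X_k^{+,n}+\beta P_k^{+,n}=\phi_k^{+,n},\qquad X_k^{-,n}-\beta P_k^{-,n}=\phi_k^{-,n},$$

and let $Y^n,u^n,W^n$ be the concatenated local solutions. For $k=1,\dots,K$, set

$$\begin{aligned}\phi_{k-1}^{+,n+1}&=(1-\varepsilon)\big(X_k^{-,n}+\beta P_k^{-,n}\big)+\varepsilon\phi_{k-1}^{+,n},\\ \phi_k^{-,n+1}&=(1-\varepsilon)\big(X_{k-1}^{+,n}-\beta P_{k-1}^{+,n}\big)+\varepsilon\phi_k^{-,n},\end{aligned}\tag{14}$$

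and update the center by

$$c^{n+1}=c^n+\alpha(u^n-c^n).\tag{15}$$

Rule (14) is that of [9, (13), (14)], and (15) requires no communication between subintervals.

We write $Z=(Z_k)_k$, $\mathcal J^c=\sum_k\mathcal J_k^c$, and $X=X(Z)=(X_{k-1}^+,X_k^-)_{k=1}^K\in\mathcal X:=\mathcal H^{2K}$. Let $\mathcal S$ swap the two entries at each break point. Then $\Pi=\frac12(I+\mathcal S)$ and $\Pi^\perp=I-\Pi$ are orthogonal projections, and $\Pi^\perp X=0$ expresses continuity. With $\xi^n=\phi^n-X^n$, rule (14) becomes

$$\phi^{n+1}=\varepsilon\phi^n+(1-\varepsilon)\mathcal S(2X^n-\phi^n)=\phi^n-2(1-\varepsilon)\Delta^n,\qquad\Delta^n:=\Pi^\perp X^n+\Pi\xi^n.\tag{16}$$

**Remark 1.** In (13), we minimize over states and controls jointly. No solution operator of the quasilinear system is applied to the transmission data, and the iterates may be discontinuous.

## 4. Convergence for a Fixed Proximal Center

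Let $j_c(u)=j(u)+\frac\gamma2\|u-c\|^2$. Take any $\bar u\in\mathcal U$, with state $\bar Y=(\bar y,\bar v)$, entropy variable $e$, and adjoint state $(p,s,\chi)$. It defines local trajectories $\bar Z$ with $\bar H=\Psi(\bar Y)$, $\bar b=\Phi(t,\bar{\mathbf y})$, and $\Pi^\perp\bar X=0$. We put

$$\bar P_k=\big(p-\bar\omega_ke,\ s-\bar\omega_k\mu\bar v\big)(T_k),\qquad\bar\omega_k=\tfrac12\big(\omega(T_k-)+\omega(T_k+)\big),\qquad\bar\xi=\beta(\bar P_k,-\bar P_k)_{k=1}^K.$$

Then $\Pi\bar\xi=0$. A tilde denotes the difference from the barred quantity, and we measure errors by

$$\mathcal N(Z)=\tfrac12\|\tilde Y\|^2+\tfrac12\|\tilde u\|^2+\tfrac\delta2\|\tilde X\|^2+\|W\|_{L^1(Q)}.$$

The first proposition shows that the convex formulation is exact.

**Proposition 1.** *We have $\mathcal J^c(\bar Z)=j_c(\bar u)$ and, for all local trajectories $Z$,*

$$\mathcal J^c(Z)-\mathcal J^c(\bar Z)\ge\frac1\beta\langle\bar\xi,\tilde X\rangle+\langle\nu\bar u-s+\gamma(\bar u-c),\tilde u\rangle+\mathcal N(Z).\tag{17}$$

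*Proof.* On each subinterval, the functions $\hat p=p-\omega e$ and $\hat s=s-\omega\mu\bar v$ are Lipschitz.

*Step 1: The interior.* Differentiating $q_y=A^\top\eta_y$ gives $A^\top\eta_{yy}=\eta_{yy}A$ and $q_{xy}=A_x^\top\eta_y+A^\top\eta_{xy}$. Together with $\partial_t\bar y+A\partial_x\bar y=f-F_x$, this yields along the state

$$r_y=\eta_{ty}+A^\top\eta_{xy}+\eta_{yy}(f-F_x)+f_y^\top e=\partial_te+A^\top\partial_xe+f_y^\top e,\qquad r_v=f_v^\top e.\tag{18}$$

Take $N=(\partial_x\hat p,\hat p)$. By (P1) and (P3), $|N|\le M_1+(\rho-1)\omega\le\rho\omega-1$. Hence $\mathcal L\ge\mathcal L_N+|W|$, with equality at $(\bar Y,\bar H,\bar u)$.

At this point, $\mathcal L_N$ is differentiable. By (5a), (18), and $\dot\omega=-\lambda\omega$, its derivatives are $(\mathcal L_N)_H=N$ and

$$\begin{aligned}(\mathcal L_N)_y&=L_y+\omega(\lambda e-r_y)-A^\top\partial_x\hat p-f_y^\top\hat p=\partial_t\hat p,\\ (\mathcal L_N)_v&=L_v-f_v^\top p+\omega\mu\big((\lambda+2\sigma)\bar v-\bar u\big)-2C_0\omega\bar v,\\ (\mathcal L_N)_u&=\nu\bar u-s+\gamma(\bar u-c)+\hat s.\end{aligned}$$

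Lemma 2 gives, a.e. in $Q$,

$$\mathcal L-\bar{\mathcal L}\ge\partial_t\hat p\cdot\tilde y+\partial_x\hat p\cdot\tilde G+\hat p\cdot\tilde S+(\mathcal L_N)_v\cdot\tilde v+(\mathcal L_N)_u\cdot\tilde u+\tfrac12|\tilde Y|^2+\tfrac12|\tilde u|^2+|W|.\tag{19}$$

*Step 2: The boundary.* Let $\bar\pi=(-\hat{\mathbf p},\ g_v^\top\chi+2C_0\omega\bar v)$, so that $|\bar\pi|\le\rho_b$. For $(\mathbf y',v')\in\Sigma(t)$, let $[\,\cdot\,]$ denote the value at $(\mathbf y',v')$ minus the value at $(\bar{\mathbf y},\bar v)$. Since $[g]=0$,

$$[h_b]-\bar\pi\cdot([\Phi],[v])=\omega\Big([\Theta]-\mathbf e\cdot[\Phi]+C_0|[v]|^2\Big)+\Big([L_b+\mathbf p\cdot\Phi+\chi\cdot g]-g_v^\top\chi\cdot[v]\Big).$$

By (5b), the last parenthesis is a second-order Taylor remainder, and it is at least $-\frac{C_b}2(|[\mathbf y]|^2+|[v]|^2)$. By (3) and (P3), the whole expression is nonnegative. For $\pi=\bar\pi$, the minimum in (12) is thus attained at $(\bar{\mathbf y},\bar v)$. It follows that

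$$\mathcal B(t,\bar b,\bar v)=h_b(t,\bar{\mathbf y},\bar v),\qquad\mathcal B(t,b,v)-\mathcal B(t,\bar b,\bar v)\ge\bar\pi\cdot(\tilde b,\tilde v).\tag{20}$$

The first relation and the sum of (9) over $k$ give $\mathcal J^c(\bar Z)=j_c(\bar u)$.

*Step 3: Summation.* Integrate (19) over $Q_k$ and the inequality in (20) over $I_k$, and add. By (5c), the coefficient of $\tilde v$ is

$$\dot s-\sigma s+\omega\mu\big((\lambda+2\sigma)\bar v-\bar u\big)=\dot{\hat s}-\sigma\hat s.$$

Moreover, $(\dot{\hat s}-\sigma\hat s)\cdot\tilde v+\hat s\cdot\tilde u=\frac d{dt}(\hat s\cdot\tilde v)$. We use (10) with $\psi=\hat p$ for both $Z_k$ and $\bar Z_k$. Apart from the term involving $\tilde u$ in (17), the linear terms then add up to

$$\big\langle(\hat p,\hat s)(T_{k+1}-),\tilde X_k^+\big\rangle-\big\langle(\hat p,\hat s)(T_k+),\tilde X_k^-\big\rangle.\tag{21}$$

At a break point $T_k$, each of the two end terms is $\delta_k$-convex with gradient $\delta_k(e,\mu\bar v)(T_k)$ at the barred value. Since $\omega(T_k-)-\delta_k=\bar\omega_k=\omega(T_k+)+\delta_k$, the total linear contribution there is $\langle\bar P_k,\tilde X_{k-1}^+-\tilde X_k^-\rangle$. At $T$, the convex end term has gradient $-(\hat p,\hat s)(T)$, which cancels the corresponding term in (21). Finally, $\tilde X_0^-=0$. Summing over $k$ gives (17). ∎

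**Remark 2.** Let $Z$ be the trajectory of another control $u\in\mathcal U$. Then $\langle\bar\xi,\tilde X\rangle=0$, and (17) with $c=\bar u$ gives

$$j(u)\ge j(\bar u)+\langle\nu\bar u-s(\bar u),u-\bar u\rangle-\tfrac\gamma2\|u-\bar u\|^2.$$

Exchanging $u$ and $\bar u$ and using the continuity of $s$ shows that $\nu u-s(u)$ is the gradient of $j$ relative to $\mathcal U$. In particular, local minimizers are stationary.

The second proposition is the matching upper bound. It says that arbitrary $L^2$-jumps can be realized at quadratic extra cost.

**Proposition 2.** *There is $C_1>0$, independent of $\bar u,c,\beta,\varepsilon$, with the following property. For each $\iota\in\Pi^\perp\mathcal X$, there is a perturbation $Z^\circ$, with break point values $X^\circ$, such that $\bar Z\pm Z^\circ$ are local trajectories, $\Pi^\perp X^\circ=\iota$, $\|X^\circ\|\le C_1\|\iota\|$, and*

$$\mathcal J^c(\bar Z+Z^\circ)+\mathcal J^c(\bar Z-Z^\circ)-2\mathcal J^c(\bar Z)\le C_1\|\iota\|^2.\tag{22}$$

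*Proof.* Write $\iota=\frac12(-\iota_k,\iota_k)_k$ and take $(z,\vartheta)$ from Lemma 1(b). Let

$$Y^\circ=(z,\vartheta),\qquad H^\circ=\Psi_Y(\bar Y)Y^\circ,\qquad b^\circ=\Phi_{\mathbf y}\mathbf z,\qquad u^\circ=0,$$

with the one-sided values of $(z,\vartheta)$ as end values. By (7) and Green's formula, $\bar Z\pm Z^\circ$ are local trajectories. The claims on $X^\circ$ follow from Lemma 1(b). For (22), it suffices by the same lemma to bound the second differences of all densities pointwise.

The functions $L,L_T,D,E$ are uniformly $C^{1,1}$ within distance $1/M$ of $\bar Y$ and grow at most quadratically. Their second differences at $\bar Y$ are therefore at most $C|Y^\circ|^2$ for increments of any size. Furthermore,

$$|\bar H\pm H^\circ-\Psi(\bar Y\pm Y^\circ)|\le\tfrac\ell2|Y^\circ|^2,\qquad(|\bar H\pm H^\circ|-R_0)_+^2\le|H^\circ|^2.$$

This settles the interior and the end terms.

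At the boundary, put $a=(\mathbf z,\vartheta)(t)$. For each sign, there is $(\mathbf y_\pm,v_\pm)\in\Sigma(t)$ with

$$|(\mathbf y_\pm,v_\pm)-(\bar{\mathbf y},\bar v)|\le C|a|,\qquad|(\mathbf y_\pm,v_\pm)-(\bar{\mathbf y},\bar v)\mp a|\le C|a|^2.$$

Indeed, $g(t,(\bar{\mathbf y},\bar v)\pm a)=O(|a|^2)$ for small $a$ by (7). If $|a|$ is below a uniform threshold, the implicit function theorem gives a correction of size $O(|a|^2)$ in the incoming subspace. Otherwise, we take $(\bar{\mathbf y},\bar v)$ itself. The properties of (12) and Taylor's formula yield

$$\begin{aligned}\mathcal B(t,\bar b\pm b^\circ,\bar v\pm\vartheta)&\le h_b(t,\mathbf y_\pm,v_\pm)+\rho_b\big|\big(\bar b\pm b^\circ-\Phi(t,\mathbf y_\pm),\ \bar v\pm\vartheta-v_\pm\big)\big|+|b^\circ|^2\\&\le h_b(t,\bar{\mathbf y},\bar v)\pm\nabla h_b(t,\bar{\mathbf y},\bar v)\cdot a+C|a|^2.\end{aligned}$$

We add the two inequalities and use (20). ∎

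**Theorem 1.** *Let Assumptions 1 and 2 and (P1)–(P4) hold, and let $c\in\mathcal U$. Then $j_c$ has a unique minimizer $\bar u=\bar u(c)$ on $\mathcal U$. It is the only solution of*

$$\langle\nu\bar u-s(\bar u)+\gamma(\bar u-c),u-\bar u\rangle\ge0\quad\text{for all }u\in\mathcal U.\tag{23}$$

*Let $\beta>0$, $\varepsilon\in(0,1)$, and $\bar\phi(c)=\bar X+\bar\xi$. For every $\phi^0\in\mathcal X$, the iteration with the fixed center $c$ satisfies*

$$\|\phi^{n+1}-\bar\phi(c)\|\le\tau\|\phi^n-\bar\phi(c)\|,\qquad\mathcal N(Z^n)\le\frac1{4\beta}\|\phi^n-\bar\phi(c)\|^2,\tag{24}$$

*where $\tau\in(0,1)$ is given by*

$$\tau^2=1-4(1-\varepsilon)\min\Big\{\frac{\varepsilon}{1+4C_1^2},\ \frac1{2+8\beta C_1+2/(\beta\delta)}\Big\}.$$

*Proof.* By Lemma 1, the map $u\mapsto\operatorname{Proj}_{\mathcal U}\big((s(u)+\gamma c)/(\nu+\gamma)\big)$ is continuous on $\mathcal U$ and has relatively compact range. Schauder's theorem gives a fixed point $\bar u$, that is, a solution of (23). For any such solution, (17) gives

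$$\mathcal D(Z):=\mathcal J^c(Z)-\mathcal J^c(\bar Z)-\tfrac1\beta\langle\bar\xi,X-\bar X\rangle\ge\mathcal N(Z)\ge0\quad\text{for all }Z.\tag{25}$$

For the trajectory of any $u\in\mathcal U$, this implies $j_c(u)\ge j_c(\bar u)+\frac12\|u-\bar u\|^2$. The first two assertions follow.

We now consider one step and drop the index $n$. Since $Z$ solves the convex problems (13), we have $\mathcal J^c(Z')\ge\mathcal J^c(Z)+\frac1\beta\langle\xi,X'-X\rangle$ for all $Z'$. Equivalently,

$$\mathcal D(Z')\ge\mathcal D(Z)+\tfrac1\beta\langle\tilde\xi,X'-X\rangle.\tag{26}$$

Put $\mathcal F=\langle\tilde\xi,\tilde X\rangle$. The choice $Z'=\bar Z$ and the identity $\tilde\phi=\tilde X+\tilde\xi$ give

$$\beta\mathcal N(Z)\le\mathcal F\le\tfrac14\|\tilde\phi\|^2.\tag{27}$$

This is the second estimate in (24).

Next take $Z'=\bar Z+Z^\circ$ from Proposition 2. Since $\mathcal D(\bar Z-Z^\circ)\ge0$, estimate (22) shows that $\mathcal D(Z')\le C_1\|\iota\|^2$. Hence (25) and (26) give

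$$\langle\Pi^\perp\tilde\xi,\iota\rangle-C_1\|\Pi\tilde\xi\|\,\|\iota\|\le\langle\tilde\xi,X^\circ\rangle\le\mathcal F+\beta C_1\|\iota\|^2.$$

We choose $\iota=\Pi^\perp\tilde\xi/(2\beta C_1)$ and apply Young's inequality to obtain

$$\|\Pi^\perp\tilde\xi\|^2\le8\beta C_1\mathcal F+4C_1^2\|\Pi\tilde\xi\|^2.\tag{28}$$

Because $\Pi^\perp\bar X=0$ and $\Pi\bar\xi=0$, we have $\Delta=\Pi^\perp\tilde X+\Pi\tilde\xi$. Thus (27) and (28) yield

$$\|\tilde\phi\|^2=\|\Delta\|^2+\|\Pi\tilde X\|^2+\|\Pi^\perp\tilde\xi\|^2+2\mathcal F\le(1+4C_1^2)\|\Delta\|^2+\Big(2+8\beta C_1+\frac2{\beta\delta}\Big)\mathcal F.\tag{29}$$

Finally, $\langle\tilde\phi,\Delta\rangle=\|\Delta\|^2+\mathcal F$. So (16) gives the energy identity that also underlies [9, 11],

$$\|\phi^{n+1}-\bar\phi\|^2=\|\tilde\phi\|^2-4\varepsilon(1-\varepsilon)\|\Delta\|^2-4(1-\varepsilon)\mathcal F.$$

Together with (29), this proves the first estimate in (24). ∎

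The quantities in (P1)–(P3) do not depend on $\nu$. We may therefore take $\gamma=0$ if $\nu$ is large.

**Corollary 1.** *Let Assumptions 1 and 2 and (P1)–(P4) hold with $\gamma=0$, so that $\nu\ge1+\mu^2\sup\omega$. Then the original problem has a unique global minimizer. For all $\beta>0$, $\varepsilon\in(0,1)$, and $\phi^0\in\mathcal X$, the states and controls converge to it in $L^2$ at the rate $O(\tau^n)$, and $\|W^n\|_{L^1(Q)}=O(\tau^{2n})$.*

## 5. Convergence for an Arbitrary Positive Control Cost

For small $\nu$, the problem may have several stationary points. We measure stationarity by

$$\operatorname{res}(u)=\operatorname{dist}\big(0,\ \nu u-s(u)+N_{\mathcal U}(u)\big),$$

where $N_{\mathcal U}$ is the normal cone. We say that a stationary point $u^*$ satisfies a *local error bound* if $\|u-u^*\|\le C\operatorname{res}(u)$ for all $u\in\mathcal U$ in an $L^2$-neighborhood of $u^*$. This holds if

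$$\langle\nu u-s(u),u-u^*\rangle\ge\kappa\|u-u^*\|^2$$

near $u^*$ for some $\kappa>0$, because elements of $N_{\mathcal U}(u)$ have a nonnegative inner product with $u-u^*$. In particular, it holds if $j$ is strongly convex near $u^*$.

**Theorem 2.** *Let Assumptions 1 and 2 and (P1)–(P4) hold with $\gamma>0$. Let $\beta>0$ and $\varepsilon\in(0,1)$. There is $\alpha_0\in(0,1]$ such that the following holds for all $\alpha\in(0,\alpha_0]$, $\phi^0\in\mathcal X$, and $c^0\in\mathcal U$.*

*(i) The sequence $(Y^n,u^n)$ generated by (13)–(15) is relatively compact in $L^2$. Each accumulation point consists of a stationary control of the original problem and its Lipschitz state. Moreover, $W^n\to0$ in $L^1(Q)$, and $j(u^n)$ converges.*

*(ii) With $\bar u^n=\bar u(c^n)$, we have*

$$\sum_{n=0}^\infty\big(\|u^n-\bar u^n\|^2+\operatorname{res}(\bar u^n)^2\big)<\infty.$$

*Thus one of the first $n$ iterates lies within $O(n^{-1/2})$ of a control with residual $O(n^{-1/2})$.*

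*(iii) If one accumulation point $u^*$ of $(u^n)$ satisfies a local error bound, then $(Y^n,u^n)$ converges geometrically in $L^2$ to the state and control given by $u^*$.*

*Proof. Step 1: Dependence on the center.* Let $\mathcal T_c\phi$ be the result of (14) for the data $\phi$ and the center $c$. Let $Z$ and $Z'$ solve (13) for the same $\phi$ and centers $c$ and $c'$. The summed objective is 1-convex in $u$ and $\frac1\beta$-convex in $X$. Up to a constant, it depends on $c$ only through $-\gamma\langle c,u\rangle$. Comparing the two minimizers gives

$$\|u-u'\|^2+\tfrac1\beta\|X-X'\|^2\le\gamma\langle c-c',u-u'\rangle.$$

So $\|X-X'\|\le\frac12\gamma\sqrt\beta\,\|c-c'\|$, and (16) gives $\|\mathcal T_c\phi-\mathcal T_{c'}\phi\|\le\gamma\sqrt\beta\,\|c-c'\|$. By (24), $\bar\phi(c')$ is a fixed point of $\mathcal T_{c'}$. We take $\phi=\bar\phi(c')$ and apply (24) for $c$ to obtain

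$$\|\bar\phi(c')-\bar\phi(c)\|\le C_2\|c'-c\|,\qquad C_2=\frac{\gamma\sqrt\beta}{1-\tau}.\tag{30}$$

*Step 2: A Lyapunov function.* Put $a_n=\|\phi^n-\bar\phi(c^n)\|$, $d_n=\|\bar u^n-c^n\|$, and $j^\gamma(c)=\min_{\mathcal U}j_c$. Let $\bar Y^n$ be the state of $\bar u^n$. By (24),

$$\|Y^n-\bar Y^n\|^2+\|u^n-\bar u^n\|^2+2\|W^n\|_{L^1(Q)}\le\frac{a_n^2}{2\beta}.\tag{31}$$

In particular, $\|c^{n+1}-c^n\|\le\alpha(d_n+a_n/\sqrt{2\beta})$. From (24) and (30), we get $a_{n+1}\le\tau a_n+C_2\|c^{n+1}-c^n\|$. Therefore

$$a_{n+1}^2\le\tau a_n^2+\frac{C_2^2}{1-\tau}\|c^{n+1}-c^n\|^2\le\tau a_n^2+C_3\alpha^2(a_n^2+d_n^2),$$

where $C_3$ depends only on $\beta,\gamma,\tau$.

Next, $c^{n+1}-\bar u^n=(1-\alpha)(c^n-\bar u^n)+\alpha(u^n-\bar u^n)$. Convexity of the squared norm and (31) give

$$j^\gamma(c^{n+1})\le j(\bar u^n)+\frac\gamma2\|c^{n+1}-\bar u^n\|^2\le j^\gamma(c^n)-\frac{\gamma\alpha}2d_n^2+\frac{\gamma\alpha}{4\beta}a_n^2.$$

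Choose $\alpha_0\in(0,1]$ with $C_3\alpha_0\le\gamma/4$ and $\gamma\alpha_0/(4\beta)+C_3\alpha_0^2\le(1-\tau)/2$. Then $V_n=j^\gamma(c^n)+a_n^2$ satisfies

$$V_{n+1}\le V_n-\frac{\gamma\alpha}4d_n^2-\frac{1-\tau}2a_n^2.\tag{32}$$

Since $j$ is bounded on $\mathcal U$, the sequence $V_n$ converges and $\sum_n(a_n^2+d_n^2)<\infty$. By (23), $\operatorname{res}(\bar u^n)\le\gamma d_n$. Together with (31), this proves (ii).

*Step 3: Accumulation points.* Condition (23) is equivalent to

$$\bar u^n=\operatorname{Proj}_{\mathcal U}\Big(\frac{s(\bar u^n)+\gamma(c^n-\bar u^n)}\nu\Big).$$

As $d_n\to0$ and $s(\mathcal U)$ is relatively compact, so is $(\bar u^n)$. By Lemma 1, we can pass to the limit in (23) and in the states $\bar Y^n$ along convergent subsequences. The limits satisfy (1) and (6). Estimate (31) transfers these facts to $(Y^n,u^n)$ and gives $W^n\to0$.

Furthermore, $j(\bar u^n)=V_n-a_n^2-\frac\gamma2d_n^2$ converges. Since $j$ is uniformly continuous on the compact closure of the two control sequences, $j(u^n)$ has the same limit. This proves (i).

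*Step 4: The rate.* The sequence $(c^n)$ is relatively compact and its increments tend to zero, so its set of accumulation points is connected. This set equals that of $(u^n)$ and consists of stationary points. The error bound makes $u^*$ an isolated stationary point. Hence $c^n\to u^*$, $\bar u^n\to u^*$, and $V_n\downarrow j(u^*)$.

For large $n$, the error bound gives $\|c^n-u^*\|\le d_n+C\operatorname{res}(\bar u^n)\le(1+C\gamma)d_n$. Using $u^*$ as a competitor in $j^\gamma(c^n)$ and then (32), we find

$$0\le V_n-j(u^*)\le\frac\gamma2\|c^n-u^*\|^2+a_n^2\le C'(V_n-V_{n+1}).$$

Thus $V_n-j(u^*)$ decays geometrically, and by (32) so do $a_n$, $d_n$, and $\|c^n-u^*\|$. By (31), the same holds for $\|u^n-u^*\|$.

For the states, let $Y^*$ be the state of $u^*$. We apply (25) with center $c^n$ to the trajectory of $u^*$ and use $j(u^*)\le V_n$ to get

$$\tfrac12\|\bar Y^n-Y^*\|^2\le j_{c^n}(u^*)-j^\gamma(c^n)\le\tfrac\gamma2\|c^n-u^*\|^2+a_n^2.$$

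With (31), this proves (iii). ∎

**Remark 3 (Long horizons).** The constant $C_1$ comes from pointwise bounds and $\Gamma$. Hence $\tau$ and $\alpha_0$ depend on $T$ and on the partition only through the bounds on the data, $M$, $M_1$, $\Gamma$, $\delta$, $\sup\omega$, and $\rho,\lambda,\mu,\rho_b,\gamma$. For $\lambda>0$, $\sup\omega$ grows exponentially with $T$. Suppose instead that (P2) holds with some $\lambda<0$ and that all subintervals have the same fixed length. Then $\omega=\omega_*\exp(-\lambda(t-T_k))$ on $I_k$ is admissible. If $\rho,\lambda,\mu$ can be kept fixed and the data bounds, $M$, $M_1$, and $\Gamma$ are uniform in $T$, then $\tau$ and $\alpha_0$ can be chosen independently of the number of subintervals. These are stability hypotheses, which we do not verify for particular networks.

## 6. A Posteriori Error Estimates

The computable mismatch at the break points is

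$$\mathcal M^n=\sum_{k=1}^K\Big(\|X_{k-1}^{+,n}-X_k^{-,n}\|^2+\beta^2\|P_{k-1}^{+,n}-P_k^{-,n}\|^2\Big)=2\|\Delta^n\|^2.$$

**Theorem 3.** *Under the hypotheses of Theorem 1, let $\alpha\in[0,1]$, let $\bar u^n=\bar u(c^n)$ have the state $\bar Y^n$, and put $C_4=(1-\varepsilon)^2/(\beta(1-\tau)^2)$. Then, for all $n$,*

$$\|Y^n-\bar Y^n\|^2+\|u^n-\bar u^n\|^2+2\|W^n\|_{L^1(Q)}\le C_4\mathcal M^n,$$
$$\operatorname{res}(\bar u^n)\le\gamma\Big(\|u^n-c^n\|+\sqrt{C_4\mathcal M^n}\Big).$$

*If $\gamma=0$, then $\bar u^n$ is the global minimizer of the original problem.*

*Proof.* By (24) and (16),

$$(1-\tau)\|\phi^n-\bar\phi(c^n)\|\le\|\phi^n-\phi^{n+1}\|=(1-\varepsilon)\sqrt{2\mathcal M^n}.$$

The second estimate in (24) now gives the first claim. The second claim follows from $\operatorname{res}(\bar u^n)\le\gamma\|\bar u^n-c^n\|$ and the triangle inequality. ∎

Thus the squared error is bounded linearly by the mismatch. The semilinear estimate in [9, Corollary 1], which uses a stronger norm in time, involves its square root.

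## 7. Conclusion

We have shown that the transmission conditions of Lagnese and Leugering give a convergent method for shock-free optimal control of quasilinear hyperbolic systems, once the virtual control problems are made convex by an entropy balance and a virtual flux and source control. These two terms take over the roles that the large tracking weight and the distributed control play in [9], but they do not change the problem being solved. Convergence to the set of stationary points holds from arbitrary initial guesses. Global optimality is obtained only for a sufficiently large control cost. Our parameter bounds are sufficient and may be conservative, and we have not studied discretizations. States with shocks and pointwise state constraints remain open.
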